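\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\begin{document}
\title{Bundle methods for hybrid weakly convex composite optimization\\
with an unknown weak convexity parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that regularized stationarity in hybrid weakly convex composite
optimization can be attained and certified without any information on the weak
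convexity parameter $m$. We present a deterministic level bundle method, based on
an exact oracle and exact projection subproblems, whose only inputs are an initial
point and two tolerances. It never estimates $m$, yet it stops at a point that is
regularized stationary for the smallest valid $m$. Its oracle complexity is
dimension-free, adapts to this value, and stays bounded as $m\to\infty$. For
Lipschitz problems, it matches a lower bound derived from that of Li and Pan, in
the parameter range of that bound and up to an additive term that is
polylogarithmic in one of the tolerances. In contrast, no deterministic method can
stop with a prescribed Moreau stationarity accuracy when $m$ is unrestricted. Given
a budget of oracle calls and a bound on the initial gap, however, a second method
returns a single point that attains the optimal nonsmooth Moreau rate and the
accelerated smooth one for all valid $m>0$ simultaneously.
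\end{abstract}

\section{Introduction}

Let $h:\R^n\to\R\cup\{+\infty\}$ be proper, closed and convex, let $f$ be finite
on $\dom h$, and consider
\begin{equation}\label{eq:prob}
\phi^*:=\inf\{\phi(x):=f(x)+h(x):x\in\R^n\}.
\end{equation}
In the terminology of Liang, Monteiro and Zhang \cite{LMZ}, this is a hybrid weakly
convex composite optimization (HWC-CO) problem if $f+(m/2)\|\cdot\|^2$ is convex and
$f$ has a subgradient oracle with $\|f'(u)-f'(y)\|\le 2M+L\|u-y\|$ on $\dom h$. Their
proximal bundle framework (PBF) has a verifiable stopping test. It ends at a
\emph{$(\bar\eta,\bar\eps;m)$-regularized stationary point}, that is, a point
$x\in\dom h$ for which some $w$ with $\|w\|\le\bar\eta$ satisfies
\begin{equation}\label{eq:reg}
\phi(u)+\frac m2\|u-x\|^2\ge\phi(x)+\inner{w}{u-x}-\bar\eps\qquad\forall u\in\dom h.
\end{equation}
PBF uses neither $M$ nor $L$, but its cuts and its stopping test both require $m$.
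Removing this requirement is posed as an open problem in \cite[Section 6]{LMZ}.

The main difficulty is to stop correctly. For a smooth problem, one can guess $m$
and check the result by evaluating a gradient. For a nonsmooth one, a stopping test
has to combine cuts from several points, and a cut generated at distance $r$ may
overestimate $f$ by $mr^2/2$. Finitely many oracle answers bound $m$ only from below,
so this error has unknown size. The goal of this paper is to show that
\eqref{eq:reg} can nevertheless be certified for the true, unknown $m$, at a cost
governed by that value.

{\it Literature Review:}
For $L=0$, a point at which the Moreau envelope gradient has norm at most $\rho$ can
be found with $\cO(mM^2\Delta/\rho^4)$ oracle calls, where $\Delta$ bounds the initial
gap \cite{DD19,DG,LMZ,LZ}. Li and Pan \cite{LP} proved that this is optimal. These
upper bounds use parameters tuned to $m$. Subgradient methods can be run without $m$
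\cite{DD19,DG}, but then have weaker bounds and no test for \eqref{eq:reg}. The bundle
method of \cite{HS} estimates a convexification parameter and has asymptotic
guarantees, and the framework of \cite{Xie} adapts a proximal parameter to an unknown
$m$. Deterministic methods for the different notion of Goldstein stationarity are
studied in \cite{KL}. For $M=0$, optimal methods that do not use $m$ appear in
\cite{Kong,LOZ}. On the negative side, approaching a point with a small subgradient
admits no dimension-free bound that is uniform in $m$ \cite{KS,TS}.

The certificate closest to ours is the normalized Wolfe certificate of Zhang and Sra
\cite{ZS} (see also \cite{JTZ}). It measures the decrease of a cutting-plane model over
a ball, can be evaluated without problem constants, and leads to almost parameter-free
methods for piecewise smooth problems, including weakly convex ones. If all that is
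known about the cuts is that they come from a ball of radius $r$, however, passing from
the model to \eqref{eq:reg} incurs the error of order $mr^2$ described above.

Our inner iteration is a form of the accelerated prox-level method of Lan \cite{Lan},
which builds on \cite{BN,LNN} and was extended to nonconvex problems with H\"older
gradients in \cite{GLZ}. For convex problems, it is known that such projection iterates
stay in a ball determined by the initial point and a solution \cite{BO}. The error that
negative curvature causes in the accelerated estimate is handled much as in \cite{GL}.
Our descent test is borrowed from Ekeland's variational principle \cite{Ek}, and our
refinement step is inspired by gradual regularization for convex problems
\cite{AZ,DD18,Fo}.

{\it Main contribution.}
We propose a deterministic universal level bundle method (ULB) whose only inputs are an
initial point and $(\bar\eta,\bar\eps)$. Its projection subproblems, which involve $h$,
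two cuts and one halfspace, are assumed to be solved exactly. We prove that ULB stops at
a point satisfying \eqref{eq:reg} for the \emph{smallest} valid $m\ge0$. For
$\bar\eps\le\Delta$, its number of oracle calls is
\begin{equation}\label{eq:main}
\cO\left(\Big(1+\frac{M^2}{\bar\eta^2}\Big)
\Big(\Delta\min\Big\{\frac{m}{\bar\eta^2},\frac1{\bar\eps}\Big\}
+\log^2\frac{2\Delta}{\bar\eps}\Big)
+\frac{\Delta\sqrt{L\min\{m,L\}}}{\bar\eta^2}
+\frac{\sqrt{L\Delta}}{\bar\eta}\right).
\end{equation}
For comparison, the bound for PBF in \cite[Theorem 3.3]{LMZ}, written in terms of
$\Delta$, is for every prox stepsize at least of order
\[
\frac{M^2\Delta}{\bar\eta^2}\max\Big\{\frac m{\bar\eta^2},\frac1{\bar\eps}\Big\}
+\frac{(L+m)\Delta}{\bar\eta^2},
\]
where $m$ is the value supplied by the user. Besides removing this input, ULB replaces
the maximum by a minimum, accelerates the smooth term, and covers $m=0$.

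The proof rests on one observation. ULB repeatedly projects a fixed center $c$ onto a
level set of ordinary, unconvexified cuts. Suppose that $\phi(u)+(m/2)\|u-c\|^2$ is below
the level. As long as $u$ has not been cut off, every query point is at least as close to
$u$ as $c$ is. The next cut therefore overestimates $f(u)$ by at most $(m/2)\|u-c\|^2$,
and cannot cut off $u$ either. Thus the quadratic term in \eqref{eq:reg} absorbs the
error of every cut, whatever $m$ may be.

We then examine what is possible when nothing is known about $m$. Over all $M$-Lipschitz
weakly convex functions, the complexity of regularized stationarity is
$\Theta(M^2\Delta/(\bar\eta^2\bar\eps))$, in the parameter range of
Theorem~\ref{thm:lower}. Over such a class, no deterministic method can stop with a
prescribed Moreau accuracy, even for $n=1$. Two positive results on Moreau stationarity
remain. First, an upper bound on $m$ suffices for stopping, and it enters the complexity
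only through an additive polylogarithmic term. Second, given $\Delta$ and a budget of
oracle calls, a single deterministic output attains the rate of optimally tuned methods
for every valid $m>0$, with no logarithmic loss.

{\it Organization of the paper.}
Section~\ref{sec:back} states the assumptions and introduces our certificate.
Section~\ref{sec:alg} describes the methods and their complexity, and
Section~\ref{sec:proof} gives the proofs. Section~\ref{sec:lower} is devoted to lower
bounds. Section~\ref{sec:concl} discusses limitations and open questions.

\section{Background and Stationarity Certificates}\label{sec:back}

Subsection~\ref{sub:ass} fixes the problem class. Subsection~\ref{sub:cert} defines a
certificate that makes no reference to $m$ and relates it to the stationarity notions
of \cite{LMZ}.

\subsection{Notation and main assumptions}\label{sub:ass}

The norm is Euclidean, and $\cO(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.
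An oracle call at $y\in\dom h$ returns $f(y)$ and a vector $f'(y)$. We write
\[
\ell_f(u;y):=f(y)+\inner{f'(y)}{u-y},\qquad
\phi_m(u;c):=\phi(u)+\frac m2\|u-c\|^2 .
\]
Throughout the paper we assume that:
\begin{itemize}
\item[(A1)] $h$ is proper, closed and convex, and $\phi^*$ is finite;
\item[(A2)] for some $M,L\ge0$ and all $u,y\in\dom h$,
\[
f(u)\le\ell_f(u;y)+2M\|u-y\|+\frac L2\|u-y\|^2 .
\]
\end{itemize}
A number $m\in[0,\infty)$ is called \emph{admissible} if
\begin{equation}\label{eq:adm}
f(u)\ge\ell_f(u;y)-\frac m2\|u-y\|^2\qquad\forall u,y\in\dom h .
\end{equation}
Let $m_f$ be the least admissible number, with $m_f=\infty$ if there is none. If $m$ is
admissible, then $\phi_m(\cdot;c)$ is the sum of $h$ and a supremum of affine functions,
and hence is closed and convex.

For an HWC-CO problem with parameters $(m,M,L)$, both (A2) and \eqref{eq:adm} hold
\cite[Subsection 3.1]{LMZ}, so that $m_f\le m$. Condition (A2) also holds with $L=0$ for
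every $M$-Lipschitz $f$ with $\|f'\|\le M$, whether or not $f$ is weakly convex.

\subsection{Certificates and stationary points}\label{sub:cert}

For $u\in\dom h$ and $r\ge0$, the following quantity measures how much nearby cuts can
overestimate $f(u)$:
\[
\omega(u;r):=\sup\{\ell_f(u;y)-f(u):y\in\dom h,\ \|y-u\|\le r\}.
\]
If $m$ is admissible, then $\omega(u;r)\le mr^2/2$. Our methods never evaluate $\omega$.

\begin{definition}\label{def:cert}
Let $\eps>0$. A vector $v$ is an $\eps$-certificate at $c\in\dom h$ if
\[
\phi(u)+\omega(u;\|u-c\|)>\phi(c)-\eps
\]
for every $u\in\dom h$ such that $\inner{v}{u-c}>-\eps$.
\end{definition}

One certificate yields regularized stationarity for all admissible $m$ at once.

\begin{lemma}\label{lem:cert}
If $v$ is an $\eps$-certificate at $c$ and $m$ is admissible, then:
\begin{itemize}
\item[a)] $\phi_m(u;c)\ge\phi(c)+\min\{-\eps,\inner v{u-c}\}$ for every $u\in\dom h$;
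\item[b)] $c$ is a $(\|v\|,\eps;m)$-regularized stationary point, with $w=\tau v$ for
some $\tau\in[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $\sigma:=-\inner v{u-c}$. If $\sigma<\eps$, the claim follows from
Definition~\ref{def:cert}. Otherwise, the definition applies to $u_t:=c+t(u-c)$ for every
$t\in(0,\eps/\sigma)$, and convexity of $\phi_m(\cdot;c)$ gives
\[
t\,[\phi_m(u;c)-\phi(c)]\ge\phi_m(u_t;c)-\phi(c)>-\eps .
\]
Letting $t\uparrow\eps/\sigma$ yields $\phi_m(u;c)-\phi(c)\ge-\sigma$.

b) By a), the convex functions $g_0:=\phi_m(\cdot;c)-\phi(c)+\eps$ and
$g_1:=\phi_m(\cdot;c)-\phi(c)-\inner v{\cdot-c}$ are never both negative on $\dom h$. The
convex theorem of the alternative \cite[Theorem 21.1]{Ro} then provides $\tau\in[0,1]$
with $(1-\tau)g_0+\tau g_1\ge0$ on $\dom h$. This implies \eqref{eq:reg} with
$(x,w,\bar\eps)=(c,\tau v,\eps)$.
\end{proof}

For an admissible $m>0$, let $\hat x$ be the minimizer of $\phi+m\|\cdot-x\|^2$ and set
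$G_m(x):=2m\|x-\hat x\|$. This is the norm of the Moreau envelope gradient, denoted by
$\|\nabla\hat M^{1/m}(x)\|$ in \cite{LMZ}. The point $x$ is
\emph{$(\rho;1/m)$-Moreau stationary} if $G_m(x)\le\rho$. We use the following version of
\cite[Proposition 2.8(b)]{LMZ}.

\begin{lemma}\label{lem:moreau}
If $m>0$ is admissible and $x$ is $(\eta,\eps;m)$-regularized stationary, then
$G_m(x)\le2(\eta+\sqrt{m\eps})$.
\end{lemma}

\begin{proof}
Let $r:=\|x-\hat x\|$. Since $\phi+m\|\cdot-x\|^2$ is $m$-strongly convex, we have
$\phi(x)\ge\phi(\hat x)+3mr^2/2$. Together with \eqref{eq:reg} at $u=\hat x$, this gives
$mr^2\le\eta r+\eps$, and hence $mr\le\eta+\sqrt{m\eps}$.
\end{proof}

\section{Universal Level Bundle Methods and Their Complexity}\label{sec:alg}

Subsection~\ref{sub:lc} describes the cycle from which both methods are built.
Subsection~\ref{sub:ulb} presents ULB and the main theorem, and
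Subsection~\ref{sub:budget} presents the method for a fixed budget.

\subsection{The level cycle}\label{sub:lc}

A cycle tries to lower the objective by $\eps$, starting from a center $c$. It returns
either a descent point or a certificate at $c$.

\algrule
\noindent LC$(c,\eps,\eta,\gamma)$
\algrule
\begin{itemize}
\item[0.] Given $c\in\dom h$, $\eps>0$, $\eta\ge0$ and $\gamma\in(0,1]$, set
$\theta=\phi(c)-\eps$, $x_0=y_0=c$ and $j=1$.
\item[1.] Set $\alpha_j=4/(j+3)$ and $z_j=(1-\alpha_j)y_{j-1}+\alpha_jx_{j-1}$, and form
\begin{align*}
\Gamma_j&=\max\{\ell_f(\cdot;z_j),\ \ell_f(\cdot;x_{j-1})\}+h,\\
X_j&=\{u:\Gamma_j(u)\le\theta,\ \inner{x_{j-1}-c}{u-x_{j-1}}\ge0\}.
\end{align*}
\item[2.] If $X_j=\emptyset$, set $v_j=0$. Otherwise, let $x_j$ be the projection of $c$
onto $X_j$ and set
\[
v_j=\frac{\eps\,(c-x_j)}{\|c-x_j\|^2}.
\]
If $\|v_j\|\le(1+\gamma)\eta$, return the \emph{certificate} $v_j$.
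\item[3.] Set $y_j=(1-\alpha_j)y_{j-1}+\alpha_jx_j$. If some $p\in\{x_j,y_j\}$ satisfies
\begin{equation}\label{eq:desc}
\phi(p)\le\phi(c)-\max\{\eps/2,\ \eta\|p-c\|\},
\end{equation}
return the \emph{descent point} $p$ (with $p=x_j$ if both qualify). Otherwise, increase
$j$ by one and go to step 1.
\end{itemize}
\algrule

Three comments on LC are in order. First, it is well defined. The sets $X_j$ are closed
and convex, all iterates lie in $\dom h$, and $c\notin X_1$ because
$\Gamma_1(c)=\phi(c)>\theta$. Moreover, with $d_j:=\|x_j-c\|$ and
$r_j:=\|x_j-x_{j-1}\|$, the halfspace constraint in $X_j$ implies
\begin{equation}\label{eq:pyth}
d_j^2\ge d_{j-1}^2+r_j^2 .
\end{equation}
Hence $d_j>0$ for $j\ge1$, the norms $\|v_j\|=\eps/d_j$ are nonincreasing, and
$\|y_j-c\|\le d_j$. Second, an iteration makes at most three oracle calls and stores
$\cO(1)$ vectors. Third, we assume that step 2 is carried out exactly. For $h=0$, it is a
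projection onto the intersection of at most three halfspaces. In general, it has three
Lagrange multipliers, and minimizing the Lagrangian is a proximal problem for $h$.

\subsection{The method and the main result}\label{sub:ulb}

In the following, whenever LC returns a descent point, that point immediately replaces
the center $c$.

\algrule
\noindent ULB
\algrule
\begin{itemize}
\item[0.] Given $\hat x_0\in\dom h$ and $\bar\eta,\bar\eps>0$, set $c=\hat x_0$ and
$s=0$, and write $\eps_k:=2^k\bar\eps$.
\item[1.] (expansion) Call LC$(c,\eps_s,\bar\eta/8,1)$. If it returns a descent point,
increase $s$ by one and repeat this step. Otherwise, go to step 2.
\item[2.] (refinement) Set $\zeta_0=\bar\eta/4$. For $i=1,\dots,s$, perform
\emph{round} $i$ as follows. Set
\[
\gamma_i=\frac14\max\Big\{\frac1{i^2},\frac1s\Big\},\qquad
\eta_i=(1+\gamma_i)\zeta_{i-1},\qquad \zeta_i=(1+\gamma_i)\eta_i,
\]
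and call LC$(c,\eps_{s-i},\eta_i,\gamma_i)$ repeatedly until it returns a certificate.
If the first eight calls all return descent points, declare that the round \emph{fails}
and go at once to step 3.

If no round fails (in particular, if $s=0$), stop and output $\hat y=c$ and the last
certificate $\hat v$.
\item[3.] (contraction) Decrease $s$ by one, call LC$(c,\eps_s,\bar\eta/8,1)$ repeatedly
until it returns a certificate, and go to step 2.
\end{itemize}
\algrule

Steps 1 and 3 produce a certificate with the coarse tolerance $\eps_s$. Step 2 halves
this tolerance in each round and lets the bound $\zeta_i$ on the norm of the certificate
grow slightly. We will see that a round can fail only if $m_f$ is large compared with
$\bar\eta^2/\eps_s$. This is how the running time adapts to $m_f$.

\begin{theorem}[Main Theorem]\label{thm:main}
Assume (A1) and (A2), and let $\Delta\ge\max\{\phi(\hat x_0)-\phi^*,\bar\eps\}$. Then:
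\begin{itemize}
\item[a)] ULB stops, and its number of oracle calls is bounded by \eqref{eq:main} with
$m=m_f\in[0,\infty]$;
\item[b)] $\hat v$ is an $\bar\eps$-certificate at $\hat y$, and $\|\hat v\|\le\bar\eta$;
\item[c)] $\hat y$ is a $(\bar\eta,\bar\eps;m)$-regularized stationary point for every
admissible $m$, and in particular for $m=m_f$ if $m_f$ is finite.
\end{itemize}
\end{theorem}

ULB uses none of $m_f$, $M$, $L$ and $\Delta$, so the bound holds with the best pair
$(M,L)$ allowed by (A2). Statements a) and b) do not even require weak convexity. For
any $M$-Lipschitz $f$ with $\|f'\|\le M$ and $\bar\eta\le M$, ULB makes
$\cO(M^2\Delta/(\bar\eta^2\bar\eps))$ calls and guarantees that
\[
\phi(\hat y)<\phi(u)+\omega(u;\|u-\hat y\|)+\bar\eps
\qquad\text{for all $u\in\dom h$ with }\|u-\hat y\|<\bar\eps/\bar\eta .
\]

The next result follows directly from Theorem~\ref{thm:main} and
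Lemma~\ref{lem:moreau}. It shows that a gross overestimate of $m_f$ is enough to certify
Moreau stationarity at little extra cost.

\begin{corollary}\label{cor:moreau}
Assume (A1) and (A2), and let $\bar m\ge m_f$ be finite,
$\Delta\ge\phi(\hat x_0)-\phi^*$ and $0<\rho\le\sqrt{\bar m\Delta}$. Then ULB with
$\bar\eta=\rho/4$ and $\bar\eps=\bar\eta^2/\bar m$ stops at a point that is
$(\rho;1/m)$-Moreau stationary for every admissible $m\in(0,\bar m]$. Its number of
oracle calls is
\[
\cO\left(\Big(1+\frac{M^2}{\rho^2}\Big)
\Big(\frac{m_f\Delta}{\rho^2}+\log^2\frac{2\bar m\Delta}{\rho^2}\Big)
+\frac{\Delta\sqrt{m_fL}}{\rho^2}+\frac{\sqrt{L\Delta}}\rho\right).
\]
\end{corollary}

\subsection{A method for a fixed budget}\label{sub:budget}

Without an upper bound on $m_f$, a prescribed Moreau accuracy cannot be certified (see
Proposition~\ref{prop:nostop}). One can still ask for the best accuracy that a given
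budget allows. The following method looks for a point from which no cycle, short or long,
achieves a decrease proportional to its length.

\algrule
\noindent ULB-B
\algrule
\begin{itemize}
\item[0.] Given $\hat x_0\in\dom h$, a power of two $T\ge1$ and $\Delta>0$, set
$c=\hat x_0$ and $N=1$.
\item[1.] Run LC$(c,N\Delta/T,0,1)$ for at most $6N$ iterations.
\item[2.] If it returns a descent point, replace $c$ by that point, set $N=1$ and go to
step 1. Otherwise, if $N<T$, double $N$ and go to step 1, and if $N=T$, stop and output
$\hat y=c$.
\end{itemize}
\algrule

\begin{theorem}\label{thm:budget}
Assume (A1), (A2) and $\Delta\ge\phi(\hat x_0)-\phi^*$. Then ULB-B performs at most $36T$
iterations of LC in total, and its output satisfies, for every admissible $m>0$,
\[
G_m(\hat y)^2=\cO\left(M\sqrt{\frac{m\Delta}T}+\frac{\sqrt{m(L+m)}\,\Delta}T\right).
\]
\end{theorem}

Thus $G_m(\hat y)\le\rho$ once $T$ is a sufficiently large constant multiple of
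$(m\Delta/\rho^2)(M^2/\rho^2+\sqrt{1+L/m})$. For $L=0$, the subgradient method of
\cite{DD19} attains this rate in expectation, using a stepsize tuned to $(m,M,\Delta)$ and
a randomly selected iterate. Here the output is deterministic, and the same point serves
all admissible $m$.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:budget}}\label{sec:proof}

We first show that the certificates of LC are valid and bound the length of a cycle. We
then determine when a round can fail, and finally add up the costs.

\subsection{Validity of the certificates}

\begin{proposition}\label{prop:valid}
Every vector $v_j$ generated by LC$(c,\eps,\eta,\gamma)$ is an $\eps$-certificate at $c$.
\end{proposition}

\begin{proof}
Let $u\in\dom h$ satisfy $\phi(u)+\omega(u;\|u-c\|)\le\theta$. We have to show that
$\inner{v_j}{u-c}\le-\eps$. Consider the convex set
$\mathcal B:=\{y\in\dom h:\|y-u\|\le\|c-u\|\}$. By the definition of $\omega$,
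\begin{equation}\label{eq:safe}
\ell_f(u;y)+h(u)\le\theta\qquad\forall y\in\mathcal B.
\end{equation}
We prove by induction that, for $j=0$ and for every iteration $j$ that is performed, the
point $x_j$ exists and
\begin{equation}\label{eq:ind}
x_j\in\mathcal B,\qquad\inner{x_j-c}{u-x_j}\ge0 .
\end{equation}
This is clear for $x_0=c$. Suppose that it holds for all indices below $j$. The point
$z_j$ is a convex combination of $x_0,\dots,x_{j-1}$, so both $z_j$ and $x_{j-1}$ lie in
$\mathcal B$. Hence $\Gamma_j(u)\le\theta$ by \eqref{eq:safe}, and \eqref{eq:ind} for
$j-1$ shows that $u\in X_j$. In particular, $X_j\ne\emptyset$. The optimality condition of
the projection $x_j$ gives the inequality in \eqref{eq:ind}. That inequality implies
$\|u-x_j\|^2\le\|u-c\|^2-d_j^2$, so $x_j\in\mathcal B$ and the induction is complete.

Finally, \eqref{eq:ind} says that $\inner{x_j-c}{u-c}\ge d_j^2$, which is the same as
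$\inner{v_j}{u-c}\le-\eps$.
\end{proof}

\subsection{Bounding the length of a cycle}

Each of the two cuts in $\Gamma_j$ leads to one estimate. The cut at $z_j$ gives an
accelerated bound, and the cut at $x_{j-1}$ gives a bound free of $m$.

\begin{lemma}\label{lem:len}
Let $\eta>0$, and suppose that LC$(c,\eps,\eta,\gamma)$ completes $J\ge1$ iterations
without returning. Then:
\begin{itemize}
\item[a)] $\gamma J^2\le18+[64J(M^2+m\eps)+16L\eps]/\eta^2$ for every admissible $m$;
\item[b)] $\gamma J\le2+(64M^2+8L\eps)/\eta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
R:=\frac\eps\eta,\qquad\lambda:=\frac\eps{\eta^2},\qquad
b_j:=\frac\eps2\Big(1-\frac{d_j^2}{R^2}\Big)=\frac\eps2-\frac{d_j^2}{2\lambda}.
\]
Since step 2 does not return, we have $d_j<R/(1+\gamma)$ for $j\le J$. This and
\eqref{eq:pyth} give
\begin{equation}\label{eq:b}
\frac{\gamma\eps}4<b_j\le\frac\eps2,\qquad
\frac{r_j^2}{2\lambda}\le b_{j-1}-b_j\quad(1\le j\le J),\qquad
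\sum_{j=1}^Jr_j^2\le R^2 .
\end{equation}
Since step 3 does not return, for $1\le j\le J$ and $p\in\{x_j,y_j\}$ we also have
\begin{equation}\label{eq:gap}
\phi(p)-\theta\ge\min\Big\{\frac\eps2,\ \eps\Big(1-\frac{d_j}R\Big)\Big\}\ge b_j .
\end{equation}
This holds for $j=0$ as well, because $\phi(c)-\theta=\eps$.

a) Let $e_j:=\phi(y_j)-\theta$. We have $\|y_j-z_j\|=\alpha_jr_j$ and
$\|y_{j-1}-z_j\|\le2\alpha_jR$. Using (A2), convexity of $h$, the inequality
$\Gamma_j(x_j)\le\theta$, and then \eqref{eq:adm}, we obtain
\begin{align*}
\phi(y_j)&\le(1-\alpha_j)[\ell_f(y_{j-1};z_j)+h(y_{j-1})]+\alpha_j\theta
+2M\alpha_jr_j+\frac L2\alpha_j^2r_j^2\\
&\le(1-\alpha_j)\phi(y_{j-1})+\alpha_j\theta+2m\alpha_j^2R^2
+2M\alpha_jr_j+\frac L2\alpha_j^2r_j^2 .
\end{align*}
By \eqref{eq:b},
\[
2M\alpha_jr_j\le2\lambda M^2\alpha_j^2+\frac{r_j^2}{2\lambda}
\le2\lambda M^2\alpha_j^2+b_{j-1}-b_j .
\]
By \eqref{eq:gap}, we have $e_{j-1}\ge b_{j-1}$, and hence
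$(1-\alpha_j)e_{j-1}+b_{j-1}\le(1-\alpha_j/2)(e_{j-1}+b_{j-1})$. It follows that
$V_j:=e_j+b_j$ satisfies
\[
V_j\le\frac{j+1}{j+3}V_{j-1}+\alpha_j^2\Big(2\lambda M^2+2mR^2+\frac L2r_j^2\Big).
\]
Multiply by $(j+2)(j+3)$ and sum over $j=1,\dots,J$. Since $(j+2)(j+3)\alpha_j^2\le16$ and
$V_0=3\eps/2$,
\[
(J+2)(J+3)V_J\le9\eps+32J(\lambda M^2+mR^2)+8LR^2 .
\]
As $V_J\ge2b_J>\gamma\eps/2$, statement a) follows after division by $\eps/2$.

b) Relation \eqref{eq:gap}, the inequality $\ell_f(x_j;x_{j-1})+h(x_j)\le\theta$ and (A2)
imply that
\[
b_j\le2Mr_j+\frac L2r_j^2\le\frac{b_j}2+\frac{2M^2r_j^2}{b_j}+\frac L2r_j^2 .
\]
In view of \eqref{eq:b}, this gives
\[
b_j^2\le(4M^2+Lb_j)r_j^2\le H(b_{j-1}-b_j),\qquad H:=\lambda(8M^2+L\eps).
\]
Therefore, for any $t>0$, at most $1+H/t$ of the nonincreasing numbers $b_1,\dots,b_J$
lie in $(t,2t]$. The interval $(\gamma\eps/4,\eps/2]$ is covered by the
$\lceil\log_2(2/\gamma)\rceil\le2/\gamma$ intervals of this form with
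$t=2^k\gamma\eps/4$, $k=0,1,\dots$. Summing over them yields
$J\le2/\gamma+8H/(\gamma\eps)$, which is b).
\end{proof}

In the analysis of ULB we use the abbreviations
\[
\tilde m:=\min\{m_f,L\},\qquad
\mu:=\min\Big\{\frac{m_f}{\bar\eta^2},\frac1{\bar\eps}\Big\},\qquad
A:=1+\frac{M^2}{\bar\eta^2},\qquad
B(\eps):=\frac{\sqrt{L\eps}}{\bar\eta}+\frac{\tilde m\eps}{\bar\eta^2}.
\]
Observe that $B(2^{-k}\eps)\le2^{-k/2}B(\eps)$ for $k\ge0$.

\begin{proposition}\label{prop:len}
Each call LC$(c,\eps,\eta,\gamma)$ made by ULB returns after $\cO((A+B(\eps))/\gamma)$
oracle calls.
\end{proposition}

\begin{proof}
Every call has $\eta\ge\bar\eta/8$. If $m_f>L$, the claim follows from
Lemma~\ref{lem:len}(b). If $m_f\le L$, then Lemma~\ref{lem:len}(a) gives
\[
J\le\frac{64(M^2+m_f\eps)}{\gamma\eta^2}
+\frac1{\sqrt\gamma}\Big(18+\frac{16L\eps}{\eta^2}\Big)^{1/2},
\]
and the claim follows because $\gamma\le1$.
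\end{proof}

\subsection{Failed rounds}

The next lemma shows that the later a round fails, the larger $\mu$ must be. The work
spent on an unsuccessful refinement can thus be charged to the leading term of
\eqref{eq:main}.

\begin{lemma}\label{lem:fail}
If round $i$ fails in an execution of step 2 with index $s$, then
$2^i/i^2\le512\,\mu\eps_s$. Consequently, $i^3=\cO(\mu\eps_s)$ and $1/\eps_s=\cO(\mu)$.
\end{lemma}

\begin{proof}
Since $i\le s$, we have $2^i/i^2\le\eps_s/\bar\eps$. It remains to show that
$2^i/i^2\le512\,m\eps_s/\bar\eta^2$ when $m:=m_f$ is finite.

Let $\eps:=\eps_{s-i}$, let $c$ and $c'$ be the centers at the start and at the end of the
round, and set $D:=\phi(c)-\phi(c')$ and $r:=\|c'-c\|$. Each of the eight descent points
satisfies \eqref{eq:desc}. Each also lies within distance $\eps/\eta_i$ of the previous
center, because step 2 of LC did not return. The triangle inequality therefore gives
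\begin{equation}\label{eq:D}
D\ge4\eps,\qquad r\le\frac D{\eta_i},\qquad r\le\frac{8\eps}{\eta_i}.
\end{equation}
The last call before the round returned a vector of norm at most $\zeta_{i-1}$, which is
a $2\eps$-certificate at $c$ by Proposition~\ref{prop:valid}. Applying
Lemma~\ref{lem:cert}(a) with $u=c'$, and then the first two inequalities in \eqref{eq:D},
we get
\[
D\le\frac m2r^2+\max\{2\eps,\zeta_{i-1}r\}\le\frac m2r^2+\frac D{1+\gamma_i}.
\]
Hence $mr^2\ge\gamma_iD$. The last two inequalities in \eqref{eq:D} give
$r^2\le8\eps D/\eta_i^2$, and so
\[
8m\,2^{-i}\eps_s=8m\eps\ge\gamma_i\eta_i^2\ge\frac1{4i^2}\cdot\frac{\bar\eta^2}{16}.
\]
This is the required bound. The two consequences follow from $1\le i^3=\cO(2^i/i^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

a) A call with tolerance $\eps$ that returns a descent point lowers $\phi(c)$ by at least
$\eps/2$. The tolerances of all such calls thus sum to at most $2\Delta$. In particular,
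step 1 and each execution of step 3 make finitely many calls. Let $S$ be the value of $s$
at the end of step 1. Either $S=0$ or $\eps_{S-1}\le2\Delta$, so
\[
\eps_S\le4\Delta,\qquad S+1=\cO\Big(\log\frac{2\Delta}{\bar\eps}\Big),\qquad
\sum_{s=0}^S\eps_s\le8\Delta,\qquad\sum_{s=0}^SB(\eps_s)=\cO(B(\Delta)).
\]
Step 2 is executed at most once for each $s\in\{0,\dots,S\}$ and cannot fail for $s=0$.
Hence ULB stops. We now bound the cost of each step by means of
Proposition~\ref{prop:len}.

\emph{Step 1} makes one call for each $s\le S$, and so costs $\cO((S+1)A+B(\Delta))$.

\emph{Step 2} makes at most eight calls per round, and $1/\gamma_k=4\min\{k^2,s\}$. An
execution with index $s$ whose last round is $i$ therefore costs
\[
\cO\Big(\sum_{k=1}^i\min\{k^2,s\}\big(A+2^{-k/2}B(\eps_s)\big)\Big)
=\cO\big(A\min\{i^3,s^2\}+B(\eps_s)\big).
\]
If the execution fails, then $i^3=\cO(\mu\eps_s)$ by Lemma~\ref{lem:fail}. Only the last
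execution does not fail. The total cost of step 2 is thus
$\cO(A\mu\Delta+AS^2+B(\Delta))$.

\emph{Step 3} always follows a failed round. By Lemma~\ref{lem:fail}, the tolerance
$\eps$ of each of its calls satisfies $1/\eps=\cO(\mu)$. Such a call costs
\[
\cO(A+B(\eps))=\cO(\eps P),\qquad
P:=A\mu+\frac{\sqrt{L\mu}}{\bar\eta}+\frac{\tilde m}{\bar\eta^2}.
\]
The tolerances sum to at most $2\Delta$ over the calls that return descent points, and to
at most $8\Delta$ over those that return certificates. The total cost of step 3 is thus
$\cO(\Delta P)$.

Altogether, ULB makes
\[
\cO\Big(A\big(\mu\Delta+(S+1)^2\big)+\frac{\sqrt{L\Delta}}{\bar\eta}
+\frac{\Delta\sqrt{L\mu}}{\bar\eta}+\frac{\tilde m\Delta}{\bar\eta^2}\Big)
\]
oracle calls. To obtain \eqref{eq:main}, we use $\tilde m\le\sqrt{L\tilde m}$ and
$\sqrt{L\mu}/\bar\eta\le\mu+\sqrt{L\tilde m}/\bar\eta^2$. The latter inequality follows
from $\mu\le m_f/\bar\eta^2$ if $m_f\le L$, and from the arithmetic-geometric mean
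inequality otherwise.

b) The last call of LC has center $\hat y$ and tolerance $\eps_0=\bar\eps$. By
Proposition~\ref{prop:valid}, $\hat v$ is an $\bar\eps$-certificate at $\hat y$. If $s$ is
the final index, then $2\sum_{i=1}^s\gamma_i\le(1+\pi^2/6)/2<\log4$, and hence
\[
\|\hat v\|\le\zeta_s=\frac{\bar\eta}4\prod_{i=1}^s(1+\gamma_i)^2\le\bar\eta .
\]

c) This follows from b) and Lemma~\ref{lem:cert}(b). \qed

\subsection{Proof of Theorem \ref{thm:budget}}

Let $q:=\Delta/T$, and group the calls of LC according to their center. A group whose last
call has parameter $N$ performs at most $12N$ iterations. If the group ends with a descent
point, it lowers $\phi(c)$ by at least $qN/2$. All groups of this kind together therefore
perform at most $24\Delta/q=24T$ iterations, and the final group performs at most $12T$.

Now fix an admissible $m>0$ and $N\in\{1,2,4,\dots,T\}$. Consider the call of the final
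group with $\eps=qN$, and let $v$ be the last vector $v_j$ that it generates. By
Proposition~\ref{prop:valid}, $v$ is an $\eps$-certificate at $\hat y$. We claim that
\begin{equation}\label{eq:v}
\|v\|^2=\cO\Big(\frac{M^2+m\eps}N+\frac{L\eps}{N^2}\Big).
\end{equation}
If the call returns a certificate, then $v=0$. Otherwise, it completes $J=6N$ iterations
without returning. In that case, let $\eta:=\|v_J\|/3$. For $j\le J$ we have
$\|v_j\|>2\eta$ and $\eta d_j\le\eps/3$. Hence LC$(\hat y,\eps,\eta,1)$ would generate the
same iterates and would also complete $J$ iterations without returning. Since
$18\le J^2/2$, Lemma~\ref{lem:len}(a) gives
$\eta^2\le128(M^2+m\eps)/J+32L\eps/J^2$, which proves \eqref{eq:v}.

Lemmas~\ref{lem:cert}(b) and \ref{lem:moreau} and relation \eqref{eq:v} now imply that
\[
G_m(\hat y)^2=\cO\Big(\frac{M^2+Lq}N+mqN\Big)\qquad\text{for }N=1,2,4,\dots,T.
\]
Let $N^*:=\sqrt{(M^2+Lq)/(mq)}$. If $N^*\le T$, we choose the smallest of these $N$ with
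$N\ge N^*$ and obtain $G_m(\hat y)^2=\cO(mq(1+N^*))$. If $N^*>T$, the same conclusion holds
because the definition of $G_m$ gives
$G_m(\hat y)^2\le4m(\phi(\hat y)-\phi^*)\le4mqT$. Since
$mqN^*\le M\sqrt{mq}+q\sqrt{mL}$, the theorem follows. \qed

\section{Lower Bounds}\label{sec:lower}

Subsection~\ref{sub:opt} compares our bounds with the best possible ones.
Subsection~\ref{sub:imp} rules out two natural strengthenings of
Theorem~\ref{thm:main}(c). In this section, $h=0$ and $\hat x_0=0$.

\subsection{Optimality of the complexity bounds}\label{sub:opt}

We use the following result of Li and Pan \cite[Theorem 3.1]{LP}. Suppose that
\begin{equation}\label{eq:LP}
0<\rho\le2^{-9}\min\{M,\sqrt{m\Delta}\},\qquad
m\Delta\le M^2\exp\big(M^2/(200\rho^2)\big).
\end{equation}
Consider a possibly randomized method whose oracle returns the value and the whole
subdifferential of $f$. If, with probability at least $1/2$, it finds a point with
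$G_m\le\rho$ for every $M$-Lipschitz, $m$-weakly convex $f$ with $f(0)-\inf f\le\Delta$, in
every dimension, then it makes $\Omega(mM^2\Delta/\rho^4)$ calls in the worst case.

This shows that Theorem~\ref{thm:budget} with $L=0$ is optimal for every $m$ in the range
\eqref{eq:LP}. It also yields the following counterpart of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $m\in(0,\infty]$ and $Q:=\Delta\min\{m/\bar\eta^2,1/\bar\eps\}$. Suppose that
$M\ge2^{11}\bar\eta$ and $2^{22}\le Q\le\exp(M^2/(3200\bar\eta^2))$. Consider a possibly
randomized method that, with probability at least $1/2$, returns a
$(\bar\eta,\bar\eps;m_f)$-regularized stationary point for every $M$-Lipschitz weakly
convex $f$ with $m_f\le m$ and $f(0)-\inf f\le\Delta$, in every dimension and for every
subgradient oracle. Then it makes $\Omega(QM^2/\bar\eta^2)$ calls in the worst case.
\end{theorem}

\begin{proof}
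Let $m':=\min\{m,\bar\eta^2/\bar\eps\}$, so that $Q=m'\Delta/\bar\eta^2$. Apply the method
to the $m'$-weakly convex members of the class, with the least-norm subgradient as oracle.
Since $m_f\le m'$, a correct output is also $(\bar\eta,\bar\eps;m')$-regularized stationary.
By Lemma~\ref{lem:moreau}, it satisfies $G_{m'}\le4\bar\eta$. Our hypotheses imply
\eqref{eq:LP} with $(m,\rho)$ replaced by $(m',4\bar\eta)$, so the result of \cite{LP} gives
the bound $\Omega(m'M^2\Delta/\bar\eta^4)$.
\end{proof}

In this range, \eqref{eq:main} with $L=0$ is optimal up to the additive term
$(M^2/\bar\eta^2)\log^2(2\Delta/\bar\eps)$. If $m\ge\bar\eta^2/\bar\eps$, and in particular
if $m=\infty$, that term is absorbed and the complexity is
$\Theta(M^2\Delta/(\bar\eta^2\bar\eps))$.

The last two terms of \eqref{eq:main} agree with known lower bounds for smooth problems.
Indeed, if $M=0$, $m\le L$ and $\bar\eps\le\bar\eta^2/L$, then (A2) and \eqref{eq:reg} give
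$\|f'(x)\|\le\bar\eta+\sqrt{2(L+m)\bar\eps}\le3\bar\eta$. For small $\bar\eta$, finding such
a point requires $\Omega(\sqrt{mL}\,\Delta/\bar\eta^2)$ calls for linear-span methods
\cite{ZG}, and $\Omega(\sqrt{L\Delta}/\bar\eta)$ calls for deterministic methods even when
$f$ is convex \cite{CDHS}.

\subsection{Two impossibility results}\label{sub:imp}

The parameter $m_f$ in Theorem~\ref{thm:main}(c) cannot be replaced by a smaller one in a
deterministic dimension-free guarantee, even if $m_f$ is known.

\begin{proposition}
Let $0\le m'<m$ and $\bar\eta+\bar\eps<(m-m')/2$. For every deterministic method that makes
at most $n-2$ calls, there is an instance on $\R^n$ with $M=0$, $L=m_f=m$ and
$\phi(0)-\phi^*=m$ on which its output is not $(\bar\eta,\bar\eps;m')$-regularized
stationary.
\end{proposition}

\begin{proof}
We use a standard resisting oracle. Answer every query with value $0$ and gradient $0$, and
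let $a$ be a unit vector orthogonal to all queries and to the output $x$. Let $\psi(t)$
equal $-mt^2/2$ for $|t|\le1$, $m(2-|t|)^2/2-m$ for $1\le|t|\le2$, and $-m$ for $|t|\ge2$.
Then $f:=\psi(\inner a\cdot)$ has the stated parameters and is consistent with all answers.
Moreover, $\phi_{m'}(x+a;x)=\phi(x)-(m-m')/2<\phi(x)-\bar\eta-\bar\eps$, so \eqref{eq:reg}
fails with $m'$ in place of $m$.
\end{proof}

Nor can regularized stationarity be replaced by Moreau stationarity. In particular, the
bound $\bar m$ cannot be dropped from Corollary~\ref{cor:moreau}.

\begin{proposition}\label{prop:nostop}
Suppose that a deterministic method stops after finitely many calls on every
$2$-Lipschitz weakly convex $f:\R\to\R$ that is bounded below, for every subgradient
oracle. Then there is such an $f$ with $0<m_f<\infty$ on which its output $x$ has
$G_{m_f}(x)=1$.
\end{proposition}

\begin{proof}
Run the method on $|t|$, with the subgradient $1$ at $t=0$. Let $F$ be the finite set
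consisting of the queries, the output $x$, and $0$. Choose a compactly supported $C^2$
function $\psi\ge0$ with $|\psi'|\le1$ and $\psi(0)>0$ that vanishes near $F\setminus\{0\}$.
The function $g(t):=\max\{t,-t-\psi(t)\}$ is $2$-Lipschitz, weakly convex and bounded below.
Near each point of $F$, it is affine with slope $\pm1$ and consistent with the answers
given.

For $k\ge1$, let $\chi_k$ be a $C^2$ function with compact support in $(1+\max F,\infty)$
such that $|\chi_k'|\le1$ and $\min\chi_k''\le-k$. Since $g(t)=t$ for $t\ge0$, the function
$f:=g+\chi_k$ belongs to the class and has $k\le m_f<\infty$. It produces the same answers,
and hence the same output $x$. The minimizer $\hat x$ of $f+m_f|\cdot-x|^2$ lies within
distance $1/m_f$ of $x$. For large $k$, the function $f$ thus has slope $\pm1$ near
$\hat x$, and the optimality condition gives $G_{m_f}(x)=1$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

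We close with three comments on the scope of the results.

First, ULB computes the vector $\hat v$ and proves the inequality of
Lemma~\ref{lem:cert}(a), but it does not compute the scalar $\tau$ in $w=\tau\hat v$. In
this respect its output is less explicit than that of PBF, which uses $m$ to produce $w$.

Second, our bounds count oracle calls and assume exact projections. We have not analyzed
inexact subproblems or stochastic oracles, and we have not tested the methods numerically.
We also do not prove that the additive logarithmic term in \eqref{eq:main} is necessary,
or that the smooth terms are optimal for all pairs of tolerances.

Third, the proofs remain valid if $\Gamma_j$ also contains any earlier cuts of the same
cycle, since these are generated in the set $\mathcal B$ of Proposition~\ref{prop:valid}.
Cuts from earlier cycles need not have this property. Whether they can be reused safely
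without knowledge of $m$ is left open.

\end{document}
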